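# Separate relaxation of the blocks in AOR-like splitting for generalized absolute value equations: an exponential gain and the optimal factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin's AOR-like method for $Ax-B|x|=b$, with $A=M-N$, carries two auxiliary blocks $z=Nx$ and $y=|x|$ and relaxes them with the same parameters. We determine what is gained by relaxing them separately. Suppose that $\|M^{-1}N\|_2\le c<1$ and $\|A^{-1}B\|_2\le\nu<1$. With common parameters, linear convergence on this whole class is possible exactly when $c^2+\nu^2<1$. As $c=\nu\to1$, every iteration that moves in the span of its preconditioned residuals needs, in the worst case, a number of steps per digit exponential in $(1-c)^{-1/2}$. With explicit separate parameters, $O((1-c)^{-2})$ steps suffice. More generally, let the numerical range of $A^{-1}M$ lie in a compact convex subset of the open right half-plane, symmetric about the real axis, with conformal convergence factor $c$. We construct a splitting iteration whose factor $\rho$ satisfies
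$$\frac{1+\rho}{1-\rho}=\frac{1+c}{1-c}\cdot\frac{1+\nu}{1-\nu}.$$
No deterministic algorithm based on products with $A$ and $B$ has a smaller dimension-independent factor.

**Keywords** Generalized absolute value equations, matrix splitting, optimal convergence factor, numerical range.

**MSC(2010)** 65F10, 65H10.

## 1. Introduction

We study the generalized absolute value equation (GAVE)
$$Ax-B|x|=b,\tag{1.1}$$
with $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ taken componentwise. It includes the absolute value equation (AVE), where $B=I$, and the modulus form of the linear complementarity problem [1]. If $\|A^{-1}B\|_2<1$, the Picard map
$$\Phi(x)=A^{-1}(B|x|+b)$$
is a contraction, so (1.1) has a unique solution $x^*$.

The Picard iteration and the SOR-like iteration of Ke and Ma [6] solve a system with $A$ at every step. Liu, Luo, Chen and Han [10] showed that the standard comparison bound for the SOR-like iteration is best when it reduces to the Picard iteration. To avoid solves with $A$, Lin [9] wrote $A=M-N$, introduced $z=Nx$ and $y=|x|$, and proposed the three-block scheme
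$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(z^{(k)}+By^{(k)}+b),\\ z^{(k+1)}=rNx^{(k+1)}+(\omega-r)Nx^{(k)}+(1-\omega)z^{(k)},\\ y^{(k+1)}=r|x^{(k+1)}|+(\omega-r)|x^{(k)}|+(1-\omega)y^{(k)},\end{cases}\tag{1.2}$$
where $\omega,r>0$. The hypotheses of [9, Theorem 2.2] imply
$$\|M^{-1}N\|+\|M^{-1}B\|<1.\tag{1.3}$$
So do those of Li, Chen and Han [8, Theorem 1], whose framework covers many splitting methods and already gives $y$ its own relaxation parameter. Inexact methods [15, 19] control the accuracy of an inner solve instead.

The last two lines of (1.2) have the same coefficients. As a result, the iteration depends only on the sum $z+By$, and its third block does no work. This raises the question: **what can three blocks do that two cannot?**

We ask it under the assumption that the splitting and the Picard map are each contractive. For $c,\nu\in(0,1)$, let $\mathcal G(c,\nu)$ be the class of data $(A,B,b,M)$, of all dimensions, with
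$$\|M^{-1}N\|_2\le c,\qquad \|A^{-1}B\|_2\le\nu.\tag{1.4}$$
Condition (1.3) in the 2-norm implies (1.4) for some $c,\nu<1$. The converse fails, as Example 3.1 shows. We say that a method *has factor* $\theta\in(0,1)$ on a class if there is a constant $\Gamma$ such that
$$\|x^{(k)}-x^*\|_2\le\Gamma\theta^k\|x^{(0)}-x^*\|_2\tag{1.5}$$
for all members of the class, all $x^{(0)}$ and all $k$. Our answer has three parts.

1. Scheme (1.2) has a factor below one on $\mathcal G(c,\nu)$, for some $(\omega,r)$, if and only if $c^2+\nu^2<1$ (Theorem 2.3).
2. Even with variable parameters or Anderson acceleration, the factor is exponentially close to one as $c,\nu\to1$ (Theorem 2.4).
3. Extrapolating $z$ and leaving $y$ unrelaxed gives the factor $(c+\nu)/(1+c\nu)$ for all $c,\nu<1$ (Corollary 2.1). This is optimal among deterministic matrix-vector algorithms. Both statements extend to convex enclosures of the numerical range of $A^{-1}M$ (Theorems 2.1 and 2.2), and they include a Chebyshev-type result for self-adjoint splittings (Corollary 2.2).

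Several ingredients come from other work. Conformal maps give optimal semi-iterative methods for linear systems [5], and numerical-range bounds for GMRES [2]. Frequency-domain analysis of nonlinear iterations is developed in [7]. Extrapolation of only one term of a splitting occurs in [3, 11]. The adversary argument follows Nemirovsky and Yudin [12]. Products of two condition numbers appear, up to constants, in complexity bounds for decentralized optimization [17]. To our knowledge, the exact factor for (1.1), the method attaining it and the exponential separation are new.

Section 2 contains the method and all proofs, Section 3 gives examples, and Section 4 records the limitations.

**Notations.** The matrices $A$ and $M$ are nonsingular, and
$$P=M^{-1}N,\qquad Y=A^{-1}M=(I-P)^{-1}.$$
The norm $\|\cdot\|$ comes from an inner product on $\mathbb R^n$, extended to $\mathbb C^n$, and $W(Y)=\{\langle Y\xi,\xi\rangle:\|\xi\|=1\}$ is the numerical range. The coordinate vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. The nilpotent shift $S$ sends $\mathbf e_j$ to $\mathbf e_{j+1}$ and the last coordinate vector to zero. Three-block schemes always start from $z^{(0)}=Nx^{(0)}$ and $y^{(0)}=|x^{(0)}|$. We write $e^{(k)}=x^{(k)}-x^*$.

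## 2. Main results

Let $\mathcal F$ be a compact convex subset of the open right half-plane, symmetric about the real axis and containing more than one point. Let $0<\nu<1$. We assume that
$$W(Y)\subset\mathcal F,\qquad \|\Phi(x)-\Phi(x')\|\le\nu\|x-x'\|\quad(x,x'\in\mathbb R^n).\tag{2.1}$$
In the 2-norm, the second condition follows from $\|A^{-1}B\|_2\le\nu$.

Let $\Psi$ map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus\mathcal F$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Its Laurent coefficients are real, and there is a unique $c\in(0,1)$ with
$$\Psi(-1/c)=0.$$
This $c$ is the classical asymptotic convergence factor [5] of the set $1/\mathcal F$, which contains the spectrum of $M^{-1}A$. Put
$$\rho=\frac{c+\nu}{1+c\nu},\qquad \beta(t)=\frac{t-c}{1-ct},\qquad\text{so that }\beta(\rho)=\nu.$$
For $|t|<1$ and $\zeta=1/\beta(t)$, define
$$p(t)=\frac{c(\rho-t)(1-\rho t)}{\rho(1-c\rho)^2\,\Psi'(\zeta)},\qquad q(t)=\frac{\nu t\zeta}{\rho}-p(t)\Psi(\zeta).\tag{2.2}$$
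Since $p(c)\Psi'(\infty)=c\nu/\rho$, the two simple poles in $q$ at $t=c$ cancel. Thus $p$ and $q$ are analytic in the unit disc, with real Taylor coefficients, and
$$p(0)\ne0,\qquad q(0)=0,\qquad p(\rho)=0,\qquad q(\rho)=1.\tag{2.3}$$
Write $p(\rho s)=\sum_{j\ge0}p_js^j$ and $q(\rho s)=\sum_{j\ge1}q_js^j$.

**Method 2.1** (Separately relaxed splitting iteration). Given $x^{(0)}$, write $u^{(j)}=x^{(j)}-x^{(0)}$. For $k=0,1,\dots$, determine $x^{(k+1)}$ from
$$\begin{cases}\tilde x^{(k)}=x^{(0)}+\sum_{j=1}^kq_ju^{(k+1-j)},\\[2pt] z^{(k)}=N\tilde x^{(k)},\qquad y^{(k)}=|x^{(k)}|,\\[2pt] \sum_{j=0}^kp_ju^{(k+1-j)}=M^{-1}(z^{(k)}+By^{(k)}+b)-\tilde x^{(k)}.\end{cases}\tag{2.4}$$

Like (1.2), each step needs one product with $N$, one product with $B$ and one solve with $M$. For the two most useful sets $\mathcal F$, the sums reduce to short recurrences.

*The disc.* Let $\mathcal F$ be $\mathcal D_c=\{\lambda:|(1-c^2)\lambda-1|\le c\}$. Then
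$$\Psi(\zeta)=\frac{1+c\zeta}{1-c^2}=\frac{t}{t-c}.$$
Set
$$\omega=\frac{1-c^2}{(1+c\nu)^2},\qquad r=1+\frac{\rho^2}{\omega}=\frac{1+2c\nu+\nu^2}{1-c^2}.\tag{2.5}$$
Formula (2.2) gives $p(\rho s)=(1-s)(1-\rho^2s)/\omega$. It also shows that $q(\rho s)$ is a quadratic with leading coefficient $-\rho^2/\omega$, so $q(\rho s)=rs+(1-r)s^2$ by (2.3). Hence (2.4) becomes
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(z^{(k)}+By^{(k)}+b),\\ z^{(k+1)}=rNx^{(k+1)}+(1-r)Nx^{(k)},\\ y^{(k+1)}=|x^{(k+1)}|.\end{cases}\tag{2.6}$$
This is (1.2) with the pair $(\omega,r)$ replaced by $(1,r)$ in the second line and by $(1,1)$ in the third.

*The segment.* Let $\mathcal F=[1/L,1/m]$ with $0<m<L$, and put $\kappa=L/m$. Then
$$c=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Psi(\zeta)=\frac{(1+c\zeta)(1+c/\zeta)}{(1-c^2)\sqrt{mL}},$$
and
$$\begin{aligned}p(\rho s)&=\frac{\sqrt{mL}\,(1-s)(1-\rho^2s)(1-c\rho s)^2}{(1-c\rho)^2(1-\rho^2s^2)},\\ q(\rho s)&=\frac{s(1-c\rho s)\,[\,1+\rho^2-2c\rho-\rho(2\rho-c-c\rho^2)s\,]}{(1-c\rho)^2(1-\rho^2s^2)}.\end{aligned}\tag{2.7}$$
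These functions are rational, so (2.4) can be run with a fixed number of stored vectors.

The convergence proof rests on one scalar inequality.

**Lemma 2.1.** *For $|t|<1$ and $\lambda\in\mathcal F$, we have $|q(t)+\lambda p(t)|\ge\nu/\rho$.*

**Proof.** By continuity we may assume $t\ne0,c$. From (2.2),
$$q(t)+\lambda p(t)=\frac{\nu}{\rho}\,\frac{t}{\beta(t)}\,\bigl(1+w(t)\Xi\bigr),$$
where
$$w(t)=\frac{c(t-\rho)(1-\rho t)}{t(\rho-c)(1-c\rho)},\qquad \Xi=\frac{\Psi(\zeta)-\lambda}{\zeta\Psi'(\zeta)}.$$
Note that $w(c)=-1$, and that $w>0$ on the unit circle.

The function $f(\beta)=1/(\Psi(1/\beta)-\lambda)$ is univalent in the unit disc and vanishes at $0$. Its image is starlike about $0$, because $\mathcal F$ is convex and contains $\lambda$. Such a function satisfies $\operatorname{Re}(\beta f'/f)>0$ [4, Theorem 2.10]. Since $\Xi=f/(\beta f')$, it has positive real part and equals $1$ at $\beta=0$. Schwarz's lemma then gives, at the point under consideration,
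$$\Xi=\frac{1+\sigma\beta(t)}{1-\sigma\beta(t)}\qquad\text{for some }|\sigma|\le1.$$

By continuity in $\sigma$, it suffices to show for each constant $\sigma$ with $|\sigma|<1$ that
$$\left|\frac{tH_\sigma(t)}{\beta(t)}\right|\ge1\quad(|t|<1),\qquad\text{where }H_\sigma=1+w\,\frac{1+\sigma\beta}{1-\sigma\beta}.$$
The only pole of $H_\sigma$ in the closed disc is a simple pole at $0$. On the unit circle $\operatorname{Re}H_\sigma>1$, so its winding number is zero. It therefore has exactly one zero in the disc. This zero is $c$, because $w(c)=-1$ and $\beta(c)=0$.

Consequently $tH_\sigma/\beta$ is analytic and zero-free on the closed disc, and its modulus on the circle is at least one. The minimum modulus principle gives the claim. □

**Theorem 2.1.** *Under (2.1), Method 2.1 satisfies, for every $x^{(0)}$ and every $k$,*
$$\|x^{(k)}-x^*\|\le\frac{c+\nu}{\nu\sqrt{1-c^2}}\;\rho^k\,\|x^{(0)}-x^*\|.\tag{2.8}$$

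**Proof.** Let $K(t)=q(t)I+p(t)Y$. For a unit vector $\xi$, Lemma 2.1 with $\lambda=\langle Y\xi,\xi\rangle$ gives
$$\|K(t)\xi\|\ge|\langle K(t)\xi,\xi\rangle|\ge\nu/\rho.$$
Hence $h(t)=(\nu t/\rho)K(t)^{-1}$ is analytic in the unit disc, and
$$\|h(t)\|\le1,\qquad h(0)=0,\qquad h(\rho)=\nu I.$$

Multiplying the last line of (2.4) by $Y$ yields
$$\sum_{j=0}^k(p_jY+q_jI)u^{(k+1-j)}=\Phi(x^{(k)})-x^{(0)},\qquad q_0=0.\tag{2.9}$$
Put $g^{(k)}=(\Phi(x^{(k)})-x^*)/\nu$, so that $\|g^{(k)}\|\le\|e^{(k)}\|$. Define $a=\rho e^{(0)}/\nu$ and the formal power series
$$\hat e(t)=\sum_{j\ge0}e^{(j)}(t/\rho)^j,\qquad \hat g(t)=\sum_{j\ge0}g^{(j)}(t/\rho)^j.$$
Multiply (2.9) by $(t/\rho)^{k+1}$ and sum over $k$. The result is
$$\hat e+\frac{\nu a}{t-\rho}=h\Bigl(\hat g+\frac{a}{t-\rho}\Bigr).$$

Fix $k$, and let $\hat g_k$ consist of the terms of $\hat g$ of degree less than $k$. Since $h(\rho)=\nu I$, the function
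$$f(t)=h(t)\hat g_k(t)+\frac{h(t)-\nu I}{t-\rho}\,a$$
is analytic in the unit disc. Since $h(0)=0$, its Taylor coefficients agree with those of $\hat e$ through degree $k$. On a circle $|t|=\tau$ with $\rho<\tau<1$, the bound $\|h\|\le1$ gives
$$\Bigl\|f+\frac{\nu a}{t-\rho}\Bigr\|\le\Bigl\|\hat g_k+\frac{a}{t-\rho}\Bigr\|.$$
On this circle $1/(t-\rho)$ has only negative Fourier modes, and its mean square is $1/(\tau^2-\rho^2)$. Apply Parseval's identity and let $\tau\to1$:
$$\sum_{j=0}^{k}\rho^{-2j}\|e^{(j)}\|^2\le\sum_{j=0}^{k-1}\rho^{-2j}\|g^{(j)}\|^2+\frac{1-\nu^2}{1-\rho^2}\|a\|^2.$$
Because $\|g^{(j)}\|\le\|e^{(j)}\|$, we obtain
$$\rho^{-2k}\|e^{(k)}\|^2\le\frac{1-\nu^2}{1-\rho^2}\|a\|^2.$$
The identity $1-\rho^2=(1-c^2)(1-\nu^2)/(1+c\nu)^2$ turns this into (2.8). □

The Parseval step is a form of the difference-quotient estimate in de Branges–Rovnyak spaces [16]. The absolute value enters only through (2.1), so the proof applies to any equation $Ax=G(x)$ for which $A^{-1}G$ is a $\nu$-contraction.

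We next show that $\rho$ cannot be improved. Lemma 2.2 and Theorems 2.2–2.4 use the Euclidean inner product. Let $\mathcal E_j=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$ and $\mathcal E_0=\{0\}$.

**Lemma 2.2.** *For each $d\ge2$ there are $\hat A,\hat B\in\mathbb R^{d\times d}$ such that:*

1. *$W(\hat A^{-1})\subset\mathcal F$ and $\|\hat A^{-1}\hat B\|_2\le\nu$;*
2. *$\hat A$ and $\hat B$ map $\mathcal E_j$ into $\mathcal E_{j+1}$ for $j<d$;*
3. *$(\hat A-\hat B)\xi\in\mathcal E_1$ for $\xi=(1,\rho,\dots,\rho^{d-1})^{\mathrm T}$.*

*For $\mathcal F=\mathcal D_c$ one can take $\hat A=I-cS$.*

**Proof.** In the unit disc, $\phi(t)=\Psi(1/\beta(t))$ vanishes at $0$ and has a single pole, which is simple and lies at $c$. Thus
$$\phi(t)=\frac{\gamma t}{t-c}+\sum_{j\ge1}\phi_jt^j$$
with real coefficients. Its remaining Laurent coefficients in $c<|t|<1$ are $\phi_{-j}=\gamma c^j$, $j\ge0$. The Toeplitz matrix $\hat Y=(\phi_{j-i})_{i,j=1}^d$ therefore has the form
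$$\hat Y=\gamma(I-cS)^{-1}+U,$$
with $U$ strictly upper triangular. For a unit vector $v\in\mathbb C^d$,
$$v^*\hat Yv=\lim_{\tau\uparrow1}\frac1{2\pi}\int_0^{2\pi}\phi(\tau \mathrm e^{\mathrm i\vartheta})\Bigl|\sum_jv_j\mathrm e^{-\mathrm ij\vartheta}\Bigr|^2d\vartheta.$$
Each integral is an average of values of $\phi$, and the distance from these values to $\mathcal F$ tends uniformly to zero. Convexity gives $W(\hat Y)\subset\mathcal F$. In particular, $\hat Y$ is nonsingular. Define
$$\hat A=\hat Y^{-1},\qquad \hat C=\nu(I-cS)^{-1}(S-cI),\qquad \hat B=\hat A\hat C.$$
The two factors of $\hat C$ commute, and
$$\|(S-cI)v\|_2^2-\|(I-cS)v\|_2^2=(1-c^2)(\|Sv\|_2^2-\|v\|_2^2)\le0.$$
So $\|\hat C\|_2\le\nu$, which proves (1).

Let $\mathcal K_j=(I-cS)^{-1}\mathcal E_j$. Then $\mathcal E_{j-1}\subset\mathcal K_j$, and hence $\hat Y\mathcal E_j\subset\mathcal K_j+\mathcal E_{j-1}=\mathcal K_j$. Comparing dimensions gives $\hat A\mathcal K_j=\mathcal E_j$. Both $\mathcal E_j$ and $\hat C\mathcal E_j$ lie in $\mathcal K_{j+1}$, which proves (2).

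Next,
$$I-\hat C=(1+c\nu)(I-cS)^{-1}(I-\rho S),\qquad (I-\rho S)\xi=\mathbf e_1.$$
Thus $(I-\hat C)\xi\in\mathcal K_1$, which proves (3). For the disc we have $\phi=t/(t-c)$, so $\gamma=1$ and $U=0$. □

A *$k$-round algorithm* is a deterministic procedure that is given $\mathcal F$, $\nu$, $M$, $b$ and $x^{(0)}$. In each round it chooses at most $J$ real vectors $u$ and receives $Au$ and $Bu$. After round $k$ it returns a vector $\bar x$. All other computation is unrestricted. Running Method 2.1 for $k$ steps is such an algorithm, with $J=2$.

**Theorem 2.2.** *Fix $k$, $J$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ and every $k$-round algorithm, there are data with $M=I$, $W(A^{-1})\subset\mathcal F$ and $\|A^{-1}B\|_2\le\nu$, and a vector $x^{(0)}\ne x^*$, such that*
$$\|\bar x-x^*\|_2\ge(1-\varepsilon)\rho^{k+1}\|x^{(0)}-x^*\|_2.$$
*If $\mathcal F=\mathcal D_c$, the data can be taken in $\mathcal G(c,\nu)$. If $\mathcal F=[1/L,1/m]$, then $A$ is symmetric with spectrum in $[m,L]$.*

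**Proof.** Take $d>k+1$ with $1-\rho^{2(d-k-1)}\ge(1-\varepsilon)^2$, and let $n\ge d+Jk+2$. Choose a real $\alpha$ with $1/\alpha\in\mathcal F$, taking $\alpha=1$ for the disc. For a matrix $V=(v_1,\dots,v_d)$ with orthonormal columns orthogonal to $\mathbf 1$, set
$$A=\alpha I+V(\hat A-\alpha I)V^{\mathrm T},\qquad B=V\hat BV^{\mathrm T},$$
$$x^{(0)}=\|\xi\|_2\mathbf 1,\qquad x^*=x^{(0)}+V\xi,\qquad b=(A-B)x^*.$$
Lemma 2.2 gives the stated properties of $A$ and $B$. For the segment, note that a real matrix with real numerical range is symmetric. Since $x^*\ge0$, it solves (1.1). By Lemma 2.2(3), the vector $b$ depends on $V$ only through $v_1$.

We choose the columns of $V$ as the algorithm runs. First fix $v_1$. After the queries of round $j$ are submitted, choose $v_{j+1}$ orthogonal to $\mathbf 1$, to the earlier columns and to all queries so far. After the output, choose $v_{k+2},\dots,v_d$ in the same way and also orthogonal to $\bar x$. The bound on $n$ allows all these choices.

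A query $u$ of round $j$ satisfies $V^{\mathrm T}u\in\mathcal E_j$. By Lemma 2.2(2), $Au$ and $Bu$ depend only on $v_1,\dots,v_{j+1}$. The answers can therefore be given in round $j$, and they agree with the final matrices.

For $i\ge k+2$ we have $v_i^{\mathrm T}(x^*-\bar x)=\rho^{i-1}$. Hence
$$\|x^*-\bar x\|_2^2\ge\sum_{i=k+2}^d\rho^{2(i-1)}\ge\rho^{2k+2}\bigl(1-\rho^{2(d-k-1)}\bigr)\|\xi\|_2^2.$$
Finally, $\|\xi\|_2=\|x^{(0)}-x^*\|_2$. □

We now return to common parameters. Define the preconditioned residual and the combined block by
$$R(x)=M^{-1}(b+B|x|-Ax),\qquad v^{(k)}=M^{-1}(z^{(k)}+By^{(k)}+b).$$
With $T(x)=x+R(x)$, scheme (1.2) reads $v^{(0)}=T(x^{(0)})$ and
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega v^{(k)},\\ v^{(k+1)}=rT(x^{(k+1)})+(\omega-r)T(x^{(k)})+(1-\omega)v^{(k)}.\end{cases}\tag{2.10}$$

**Theorem 2.3.** *There are $\omega,r>0$ for which (1.2) has a factor below one on $\mathcal G(c,\nu)$ if and only if $c^2+\nu^2<1$. If $c^2+\nu^2\ge1$, one member with $n=2$ rules out all $\omega,r>0$.*

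**Proof.** Let $\alpha_1=\arcsin c$ and $\alpha_2=\arcsin\nu$. Then $c^2+\nu^2<1$ means $\alpha_1+\alpha_2<\pi/2$.

*Case 1: $\alpha_1+\alpha_2<\pi/2$.* Take $r=1$. Then (2.10) reduces to $x^{(k+1)}=x^{(k)}+\omega R(x^{(k)})$. For $e=x-x^*\ne0$ and $f=x-\Phi(x)$, we have $\|f-e\|_2\le\nu\|e\|_2$ and $-R(x)=(I-P)f$. The angle between $e$ and $f$ is thus at most $\alpha_2$, and the angle between $f$ and $-R(x)$ is at most $\alpha_1$. Also
$$(1-c)(1-\nu)\|e\|_2\le\|R(x)\|_2\le4\|e\|_2.$$
Therefore
$$\|e+\omega R(x)\|_2^2\le\bigl[1-2\omega(1-c)(1-\nu)\cos(\alpha_1+\alpha_2)+16\omega^2\bigr]\|e\|_2^2.$$
The bracket is less than one for small $\omega>0$.

*Case 2: $\alpha_1+\alpha_2\ge\pi/2$.* Identify $\mathbb R^2$ with $\mathbb C$ and take $M=I$. Let $A$ be multiplication by $\mathrm e^{\mathrm i\alpha_1}\cos\alpha_1$, and let $I-A^{-1}B$ be multiplication by $\mathrm e^{\mathrm i\alpha_2}\cos\alpha_2$. Then (1.4) holds with equality, and $A-B$ is multiplication by a number $\chi\ne0$ with $\operatorname{Re}\chi\le0$. Choose $b$ so that $x^*=\mathbf 1$.

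Suppose that (1.5) holds, and take $e^{(0)}\ne0$ so small that all iterates are positive. Then (2.10) is a linear recurrence for the errors, with $e^{(1)}=(1-\omega\chi)e^{(0)}$ and characteristic equation
$$(\lambda-1+\omega)^2=\omega(1-\chi)(r\lambda+\omega-r).$$
Write its roots as $\lambda_j=1-\omega\sigma_j$. Then
$$\sigma_1\sigma_2=\chi,\qquad \sigma_1+\sigma_2=2-r+r\chi,\qquad (1-r\sigma_1)(1-r\sigma_2)=(1-r)^2\ge0.$$
The last relation forces $\operatorname{Im}\sigma_1\operatorname{Im}\sigma_2\le0$. Hence $\operatorname{Re}\sigma_1\operatorname{Re}\sigma_2\le\operatorname{Re}\chi\le0$, and we may assume $\operatorname{Re}\sigma_1\le0$. As $\sigma_1\ne0$, this gives $|\lambda_1|>1$. But
$$e^{(k+1)}-\lambda_2e^{(k)}=\lambda_1^k\,\omega\sigma_2(1-\sigma_1)e^{(0)}$$
is then unbounded, a contradiction. □

Call an iteration a *residual method* if
$$x^{(k)}\in x^{(0)}+\operatorname{span}\{R(x^{(0)}),\dots,R(x^{(k-1)})\}\qquad(k\ge1),$$
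where the coefficients may depend on the data in any way. Both lines of (2.10) are affine combinations. So (1.2) is a residual method, even if $\omega$ and $r$ change at every step. Anderson acceleration [18] of $T$, with any depth, is another.

**Theorem 2.4.** *Let $\mu=\min\{c,\nu\}$, $\ell=\operatorname{arcosh}(1/\mu)$ and $Q=\exp(-\pi^2/(2\ell))$. If a residual method has factor $\theta$ on $\mathcal G(c,\nu)$, then*
$$\theta\ge\prod_{j=1,3,5,\dots}\Bigl(\frac{1-Q^j}{1+Q^j}\Bigr)^4\ge1-\frac{8Q}{1-Q^2}.\tag{2.11}$$

**Proof.** Let $\Gamma$ be the constant in (1.5). Fix $k$, put $n=2k+1$, and take
$$M=I,\qquad A=I-\mu S,\qquad B=\mu SA,$$
$$x^*=\Gamma\mathbf 1,\qquad b=(A-B)x^*,\qquad x^{(0)}=x^*+\mathbf e_1.$$
These data lie in $\mathcal G(c,\nu)$. By (1.5), all iterates are nonnegative, so $R(x^{(j)})=-(I-\mu S)^2e^{(j)}$. By induction,
$$e^{(k)}=f_k\bigl((I-\mu S)^2\bigr)\mathbf e_1$$
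for a polynomial $f_k$ of degree at most $k$ with $f_k(0)=1$.

The entries of $e^{(k)}$ are the coefficients of the polynomial $f_k((1-\mu t)^2)$. By the Cauchy–Schwarz inequality,
$$|f_k(\zeta^2)|\le\sqrt{2k+1}\,\Gamma\theta^k$$
on the disc $|\zeta-1|\le\mu$. The left side is even in $\zeta$, so the bound also holds on $|\zeta+1|\le\mu$.

Let $g$ be the Green function of the exterior of these two discs, with pole at infinity. Bernstein's lemma [13, Theorem 5.5.7] says that a polynomial of degree at most $2k$, bounded by one on the discs, is bounded by $\mathrm e^{2kg}$ outside them. Evaluating at $\zeta=0$ gives
$$1\le \mathrm e^{2kg(0)}\sqrt{2k+1}\,\Gamma\theta^k.$$
Since $k$ is arbitrary, $\theta\ge\mathrm e^{-2g(0)}$.

To compute $g(0)$, put $a=\sqrt{1-\mu^2}$, so that $\mathrm e^\ell=(1+a)/\mu$. The map $\eta=(a+\zeta)/(a-\zeta)$ sends the exterior of the discs onto the annulus $\mathrm e^{-\ell}<|\eta|<\mathrm e^\ell$. It sends $0$ to $1$ and $\infty$ to $-1$.

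Under $\eta=\mathrm e^u$, the annulus lifts to the strip $|\operatorname{Re}u|<\ell$. The Green function of the strip with pole at $0$ is $-\log|\tan(\pi u/(4\ell))|$. Summing it over the lifts $u=j\pi\mathrm i$ of $-1$, where $j$ runs over the odd integers, gives
$$g(0)=2\sum_{j=1,3,5,\dots}\log\frac{1+Q^j}{1-Q^j}.$$
This proves the first inequality in (2.11). The second follows from $(1-x)/(1+x)\ge1-2x$ and from $\prod a_i\ge1-\sum(1-a_i)$ for $a_i\in[0,1]$. □

Specializing Theorems 2.1 and 2.2 to the disc and the segment gives two corollaries.

**Corollary 2.1.** *Suppose that, in some inner-product norm, $\|M^{-1}N\|\le c$ and $\Phi$ is a $\nu$-contraction, with $c,\nu\in(0,1)$. Then scheme (2.6) with the parameters (2.5) satisfies (2.8). On $\mathcal G(c,\nu)$, its factor $(c+\nu)/(1+c\nu)$ is the smallest possible per round of a deterministic matrix-vector algorithm.*

**Proof.** For every $\xi\in\mathbb C^n$,
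$$\|(P-c^2I)\xi\|^2-c^2\|(I-P)\xi\|^2=(1-c^2)(\|P\xi\|^2-c^2\|\xi\|^2)\le0.$$
Thus $(1-c^2)Y-I=(P-c^2I)(I-P)^{-1}$ has norm at most $c$, and $W(Y)\subset\mathcal D_c$. Now apply Theorems 2.1 and 2.2. □

**Corollary 2.2.** *Suppose that, in some inner product, $M^{-1}A$ is self-adjoint with spectrum in $[m,L]$, $0<m<L$, and $\Phi$ is a $\nu$-contraction, $0<\nu<1$. Then Method 2.1 with (2.7) satisfies (2.8) with*
$$\rho=\frac{\sqrt\kappa\,(1+\nu)-(1-\nu)}{\sqrt\kappa\,(1+\nu)+(1-\nu)},\qquad\kappa=L/m.$$
*This factor is optimal in the sense of Theorem 2.2.*

**Proof.** The hypothesis gives $W(Y)\subset[1/L,1/m]$, and $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. □

**Remark 2.1.** The inexact Picard iteration with a fixed number $l$ of inner sweeps has the error recurrence
$$e\mapsto P^le+(I-P^l)(\Phi(x)-x^*).$$
Its worst-case factor per outer step on $\mathcal G(c,\nu)$ is $\nu+(1+\nu)c^l$. Equality holds near a positive solution when $P^l=-c^lI$ and $A^{-1}B=-\nu I$. It therefore needs at least
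$$\frac{\log\frac{1+\nu}{1-\nu}}{\log(1/c)\,\log(1/\nu)}$$
solves with $M$ per unit decrease of the logarithm of the error. Scheme (2.6) asymptotically needs at most $2/((1-c)(1-\nu))$. This saves an unbounded logarithmic factor as $c,\nu\to1$, although the inexact Picard iteration can use fewer products with $B$.

## 3. Examples

The numbers below come from the closed formulas of Section 2. We report no computer experiments.

**Example 3.1.** Consider the AVE with
$$A=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad B=I,\qquad M=2I,\qquad b=\begin{pmatrix}-1\\1\end{pmatrix}.$$
Here $x^*=\mathbf 1$ and $c=\nu=1/\sqrt2$, and (1.3) fails in the 2-norm. Up to scaling, this is the equation in Case 2 of Theorem 2.3, so no choice of $\omega,r>0$ makes (1.2) satisfy (1.5). Scheme (2.6) with $\omega=2/9$ and $r=5$ satisfies
$$\|x^{(k)}-x^*\|_2\le2\sqrt2\,\bigl(2\sqrt2/3\bigr)^k\|x^{(0)}-x^*\|_2.$$

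**Example 3.2.** Let $c=\nu$. Scheme (2.6) has $1-\rho=(1-c)^2/(1+c^2)$. By Theorem 2.4, every residual method has
$$1-\theta\le\exp\Bigl(-\frac{(1+o(1))\,\pi^2}{\sqrt{8(1-c)}}\Bigr)\qquad(c\to1).$$
Table 1 shows the size of the gap.

**Table 1.** Distance of the worst-case factor from one on $\mathcal G(c,c)$.

| $c=\nu$ | Scheme (1.2), fixed parameters | Any residual method | Scheme (2.6) |
|---|---|---|---|
| 0.90 | no factor below one | $\le2.1\times10^{-4}$ | $5.5\times10^{-3}$ |
| 0.95 | no factor below one | $\le1.9\times10^{-6}$ | $1.3\times10^{-3}$ |
| 0.99 | no factor below one | $\le6.5\times10^{-15}$ | $5.1\times10^{-5}$ |

**Example 3.3.** Let $A$ be symmetric positive definite and suppose that $\|B\|_2\le\nu\lambda_{\min}(A)$ with $0<\nu<1$. This is a singular value condition of the type introduced in [14]. In the norm $\|x\|_A=(x^{\mathrm T}Ax)^{1/2}$,
$$\|\Phi(x)-\Phi(x')\|_A\le\nu\,\lambda_{\min}(A)^{1/2}\|x-x'\|_2\le\nu\|x-x'\|_A.$$
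For the Gauss–Seidel splitting, the identity
$$A-P^{\mathrm T}AP=(I-P)^{\mathrm T}\operatorname{diag}(A)(I-P)$$
gives $\|P\|_A<1$. Corollary 2.1 therefore applies to every such equation, without diagonal dominance. If $M$ is symmetric positive definite instead, as for the Jacobi splitting, then $M^{-1}A$ is self-adjoint in this inner product and Corollary 2.2 applies.

## 4. Conclusions

With common parameters, the three-block scheme is a residual method. It cannot converge linearly on all of $\mathcal G(c,\nu)$ once $c^2+\nu^2\ge1$, and every residual method becomes exponentially slow as $c,\nu\to1$. With the separate parameters (2.5), and at the same cost per step, it attains the best factor available to any deterministic matrix-vector algorithm. The same optimal factor holds for every convex enclosure $\mathcal F$ considered here.

The methods require $\nu$ and $c$, or $\nu$ and $\mathcal F$, to be known. The lower bounds in Theorems 2.2 and 2.4 use dimensions that grow with the number of steps, and we do not claim that the constant in (2.8) is sharp. Our proofs need an inner product, so they do not determine the optimal factors for the 1-norm and the $\infty$-norm, which [9] also allows.
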